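# Looking for the Shortest Window in Mean-Payoff Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Window mean-payoff objectives require every deficit along a play to be made up within a given number of steps. We ask for the shortest window that player 1 can guarantee in a one-dimension two-player game with $n$ states and binary weights bounded by $W$. Comparing it with a given number is PSPACE-complete. In contrast, approximating it within a factor $1+\varepsilon$, with no loss in the payoff threshold, takes time polynomial in the size of the game and in $1/\varepsilon$ given an oracle for mean-payoff games, and any approximation is mean-payoff-hard. The approximation is achieved by a strategy that keeps one counter and distinguishes $O(\varepsilon^{-2}\log 2nW)$ intervals of counter values per state. Optimal strategies of this form can need exponentially many intervals, and Moore machines can need exponentially many states to achieve any fixed ratio. All results hold for both the direct and the prefix-independent objective.

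## 1 Introduction

**Window mean-payoff games.** In a mean-payoff game, two players move a token through a finite graph with integer weights, and player 1 wants a non-negative long-run average. This puts no limit on how long a deficit may last. Chatterjee, Doyen, Randour and Raskin [8] introduced window objectives to impose such a limit: the sum of weights must become non-negative within $l$ steps. The *direct* variant requires this from every position, and the *prefix-independent* variant from all but finitely many.

**Decision problems.** In one dimension, two questions are answered in [8]. Whether a given size $l$ suffices can be decided in time polynomial in the game and in the value of $l$. Whether some size suffices can be decided in NP ∩ coNP.

**The shortest window.** A designer who learns that some time bound can be met will want the best one. The bound can be as large as the weights, so searching for it with the first algorithm takes exponential time, and the resulting Moore machine can be exponentially large. The second algorithm yields a memoryless strategy, but its window can be exponentially longer than necessary. We therefore ask:

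> *How closely can the shortest window be computed, and how small can a strategy that comes close to it be?*

Table 1 gives the answers.

| window size | complexity | strategies of player 1 |
|---|---|---|
| given, polynomial | P-complete [8] | polynomial Moore machines [8] |
| some finite size | NP ∩ coNP, mean-payoff-hard [8] | memoryless [8] |
| shortest, exact | **PSPACE-complete** (Thm. 1) | **exponentially many intervals needed** (Thm. 3) |
| shortest, within $1+\varepsilon$ | **equivalent to mean-payoff games** (Thm. 2) | **$O(\varepsilon^{-2}\log 2nW)$ intervals suffice, $\Omega(1/\varepsilon)$ needed** (Thm. 3) |

*Table 1. One-dimension games with binary weights. New results are in bold. The equivalence is under polynomial-time Turing reductions, with $1/\varepsilon$ in unary.*

**Our contributions.**

1. *Exact size.* The fixed window problem with $l$ in binary is PSPACE-complete. It is hard even when one edge is negative and all cycles are positive, so that every strategy wins the bounded window objective.
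2. *Approximate size.* The shortest window can be approximated within $1+\varepsilon$ by solving polynomially many mean-payoff games. The threshold is met exactly, and only the deadline is relaxed. Conversely, approximation within any factor is mean-payoff-hard. So there is a fully polynomial approximation scheme if and only if mean-payoff games are in P.
3. *Strategies.* There is always a near-optimal strategy that looks up the current deficit in a table of polynomial size, and our algorithm computes one. This fails for optimal strategies, and it fails for Moore machines at every fixed ratio.

**Related work.** Window objectives have been extended to Markov decision processes (MDPs) and stochastic games [5, 11, 13], where the polynomial-time bounds assume a unary window size. We know of no earlier work on approximating the shortest window. Optimal time bounds have been studied for other finitary objectives: they are PSPACE-complete for parity games with costs [17], and can be approximated within a factor two for Prompt-LTL [16]. Binary horizons make finite-horizon MDPs EXPTIME-complete [3] and punctual reachability games PSPACE-complete [2]. Our PSPACE lower bound is a short reduction from the latter. Strategies described by intervals of counter values were studied for one-counter MDPs in [1].

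Our algorithm borrows from analysis. Replacing an evolution by a few implicit steps, and comparing the two by a double induction, is the method of Crandall and Liggett [10]. In probabilistic form it is Carr's randomization of a deadline [7], and related operator methods are used for stochastic games in [15]. The penalized maximum in Lemma 7 is a variant of sup-convolution [9]. We add three things: an implicit step that is a single energy game, estimates that move the entire error into the deadline, and the extraction of a small deterministic strategy.

A quasi-polynomial algorithm for mean-payoff games is given in the preprint [14], and a polynomial one has been announced (see [13, Remark 1.1]). Our proofs use neither. With the first, our scheme runs in quasi-polynomial time. With the second, it is fully polynomial.

## 2 Preliminaries

**Games.** A game $G=(S_1,S_2,E,w)$ has states $S=S_1\uplus S_2$, owned by players $\mathcal P_1$ and $\mathcal P_2$, and weights $w\colon E\to\mathbb Z$ written in binary. Every state has a successor. Let $n=|S|$, and let $W\ge1$ bound the absolute weights. Plays and strategies are defined as usual. We write $G{\upharpoonright}U$ for the subgame on $U$, and $\mathsf{Attr}_i^G(U)$ for the set of states from which $\mathcal P_i$ can force a visit to $U$. Operations and inequalities on vectors are componentwise.

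**Objectives.** In a play $s_0s_1\dots$, the window at position $i$ *closes within $l$ steps* if $s_i\dots s_{i+p}$ has non-negative total weight for some $1\le p\le l$. The objective $\mathsf{GW}(l)$ requires this at position $0$, $\mathsf{DirFixWMP}(l)$ at all positions, and $\mathsf{FixWMP}(l)$ at all but finitely many. The sets of states from which $\mathcal P_1$ wins them are $\mathrm{Good}_G(l)$, $\mathrm{Dir}_G(l)$ and $\mathrm{Fix}_G(l)$. A threshold $a/b$ other than $0$ is handled by using the weights $bw-a$.

The *shortest window* $\ell(s)$ is the least $l$ with $s\in\mathrm{Dir}_G(l)$, or the least $l$ with $s\in\mathrm{Fix}_G(l)$. It is $\infty$ if there is none. Every statement about $\ell$ is made, and proved, for both readings.

**Debts.** The *debt* along a play is given by $d_0=0$ and $d_{i+1}=\max(0,\,d_i-w(s_i,s_{i+1}))$. If $i<i'$ are consecutive positions with zero debt, then the segment from any position in $[i,i')$ to $i'$ is non-negative. This is the inductive property of windows from [8]. Hence a play whose debt always returns to zero within $l$ steps satisfies $\mathsf{DirFixWMP}(l)$.

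**Interval strategies.** An *interval strategy* specifies a cap $c(s)\in\mathbb N$ for each state. For each $s\in S_1$, it also specifies a partition of $\{0,\dots,c(s)\}$ into intervals, each labeled by a successor of $s$. The strategy keeps a counter that starts at $0$ and is updated like the debt, except that it is *reset* to $0$ if it would exceed the cap of the new state. At $s\in S_1$ it plays the label of the interval containing the counter. Its *width* is the largest number of intervals at one state.

**The oracle.** By *the oracle* we mean one for the mean-payoff threshold problem, which is in NP ∩ coNP [18]. We use it to solve energy games. The *minimal credit* $\mathrm{cr}(v)$ of a state $v$ is the least $c\in\mathbb N$ such that $\mathcal P_1$ can keep the running sum at least $-c$ forever. Finite credits are at most the number of states times the largest absolute weight, and they satisfy

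$$\mathrm{cr}(v)=\max\Big(0,\ \min_{(v,v')\in E}\big(\mathrm{cr}(v')-w(v,v')\big)\Big)$$

at states of $\mathcal P_1$, with an inner maximum instead at states of $\mathcal P_2$ [6]. Deciding $\mathrm{cr}(v)\le c$ reduces in polynomial time to a mean-payoff game [4]: prepend an edge of weight $c$, and let $\mathcal P_2$ restart the game after any move. By binary search, all minimal credits can be computed in polynomial time with the oracle.

## 3 From Debts to Windows

In this section we reduce both window objectives to repaying one debt before a deadline. The reduction is stated so that it tolerates a relaxed deadline.

**Repaying a debt.** For $x\in\mathbb R^S$, let

$$F(x)(s)=\begin{cases}\max_{(s,s')\in E}\ w(s,s')+x(s')&\text{if }s\in S_1,\\ \min_{(s,s')\in E}\ w(s,s')+x(s')&\text{if }s\in S_2.\end{cases}$$

The operator $F$ is monotone, and $F(x+a)=F(x)+a$ for every constant $a$. Define

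$$X_0=0,\qquad X_{t+1}=\max(0,F(X_t)).$$

This integer sequence is non-decreasing, and $X_t\le tW$. The maximum with $0$, absent from the recurrence in the arXiv version of [8], lets the closing time depend on the moves of $\mathcal P_2$.

**Lemma 1.** *We have $\mathrm{Good}_G(l)=\{s: F(X_{l-1})(s)\ge0\}$. This set is the same for all $l\ge L:=n^2W+1$.*

*Proof.* By induction on $t$, $\mathcal P_1$ can force from $s$ a possibly empty prefix of at most $t$ steps and weight at least $d$ if and only if $d\le X_t(s)$. Unfolding the first move gives the first claim.

Let $\tau(s,d)$ be the least $t$ with $d\le X_t(s)$. For the second claim, it suffices to show that $\tau(s,d)\le n^2W$ whenever $d\le W$ and $\tau(s,d)$ is finite.

For $d\ge1$, $\tau(s,d)$ is one plus the minimum (if $s\in S_1$) or the maximum (if $s\in S_2$) of $\tau(s',d-w(s,s'))$ over the successors $s'$. So there is a path of pairs from $(s,d)$ along which $\tau$ decreases by exactly one per step. Since $\tau$ is non-decreasing in its second argument, a repeated state comes with a strictly smaller debt. The largest debt so far can thus grow only at the first visit to a state, and by at most $W$. Hence the pairs with $\tau\ge1$ are distinct elements of $S\times\{1,\dots,nW\}$. ∎

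**Plans.** A *plan of length $T$* consists of vectors $u_0\le u_1\le\dots\le u_T$ in $\mathbb Q^S$ with $u_0\le0$, and of moves $\mu(t,s)$ for $s\in S_1$ and $1\le t\le T$. We require that, whenever $t\ge1$ and $u_t(s)>0$,

$$w(s,s')+u_{t-1}(s')\ \ge\ u_t(s)\tag{1}$$

holds for $s'=\mu(t,s)$ if $s\in S_1$, and for every successor $s'$ if $s\in S_2$.

The *reach* of the plan is $Y=\max(0,\lceil u_T\rceil)$. Its *width* is the largest number, over $s$, of maximal intervals on which $\mu(\cdot,s)$ is constant. For example, $X_0,\dots,X_T$ with maximizing moves is a plan of reach $X_T$ and width at most $T$. We call it the *exact plan*.

**Lemma 2.** *Given a plan of length $T$ and reach $Y$, let $A=\{s:F(Y)(s)\ge0\}$. There is an interval strategy with caps $Y$, of width at most one more than that of the plan, with the following property. From state $s$ with counter $d$, where either $1\le d\le Y(s)$, or $d=0$ and $s\in A$, the counter is next zero after at most $T+1$ steps, and no reset occurs meanwhile.*

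*Proof.* For $1\le d\le Y(s)$, let the *rank* of $(s,d)$ be the least $t$ with $d\le\lceil u_t(s)\rceil$. Then $t\ge1$ and $u_t(s)>0$. If $s\in S_1$, play $\mu(t,s)$. By (1), whoever owns $s$, the next state $s'$ satisfies

$$d-w(s,s')\le\lceil u_{t-1}(s')\rceil\le Y(s').$$

So there is no reset, and either the counter becomes zero or the rank decreases.

For $d=0$, play an edge attaining $F(Y)(s)$. If $s\in A$, the next state satisfies $-w(s,s')\le Y(s')$, so the counter is zero or the previous case applies. The rank is non-decreasing in $d$, which gives the bound on the width. ∎

**Window objectives: algorithm.** Fix $l\le l'$. Suppose that for each subgame $H$ we have a plan of length at most $l'-1$ whose reach is at least the vector $X_{l-1}$ of $H$. Let $A(H)$ be its set from Lemma 2, so that $\mathrm{Good}_H(l)\subseteq A(H)$ by Lemma 1. We run the fixed-point scheme of [8] with $A(H)$ in place of the good window set.

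```
Direct(H):  U := states of H
            while U ≠ ∅ and A(H↾U) ≠ U do
                U := U \ Attr_2^{H↾U}( U \ A(H↾U) )
            return U

Fixed(G):   R := S
            while R ≠ ∅ and U := Direct(G↾R) is non-empty do
                R := R \ Attr_1^{G↾R}(U)
            return S \ R
```

**Lemma 3.** *The procedures use $O(n^2)$ plans. We have $\mathrm{Dir}_G(l)\subseteq\mathsf{Direct}(G)$ and $\mathrm{Fix}_G(l)\subseteq\mathsf{Fixed}(G)$. From the returned set, $\mathcal P_1$ wins the corresponding objective with size $l'$ by an interval strategy whose width exceeds the largest width of a plan by at most one.*

*Proof.* Every iteration of either loop removes a state, which bounds the number of plans.

*Direct objective.* The set $U$ always induces a subgame of $H$ that $\mathcal P_2$ cannot leave. Let $D=\mathrm{Dir}_H(l)$. The objective is closed under suffixes, so a winning strategy keeps the play in $D$. If $D\subseteq U$, such a strategy is available in $H{\upharpoonright}U$, where it wins $\mathsf{GW}(l)$ and avoids $U\setminus D$. So $D\subseteq A(H{\upharpoonright}U)$, and $D$ misses the removed attractor. Hence $D\subseteq U$ throughout.

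If the final $U$ is non-empty, then $A(H{\upharpoonright}U)=U$, and Lemma 2 applies again each time the counter is zero. There is no reset, so the counter is the debt, and it always returns to zero within $l'$ steps.

*Prefix-independent objective.* Player $\mathcal P_1$ cannot leave $R$, and at termination $\mathrm{Dir}_{G\upharpoonright R}(l)=\emptyset$. By determinacy, from every state of $R$, $\mathcal P_2$ can stay in $R$ and force, in finite time, a window that fails to close within $l$ steps. Doing so repeatedly, he wins. Thus $\mathrm{Fix}_G(l)\cap R=\emptyset$.

Let $Z_1,Z_2,\dots$ be the removed attractors, and $U_i\subseteq Z_i$ their targets. On $U_i$, use the caps and intervals given by $\mathsf{Direct}$. On $Z_i\setminus U_i$, use cap $0$ and the attractor strategy. A consistent play can leave $Z_i$, or $U_i$, only for some $Z_{i'}$ with $i'<i$. So it eventually stays in one $U_i$.

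The counter is always within the cap, so Lemma 2 applies from then on. After its next zero, the counter is the debt of the remaining suffix and always returns to zero within $l'$ steps. The play satisfies $\mathsf{FixWMP}(l')$. ∎

With exact plans and $l'=l$, we have $A(H)=\mathrm{Good}_H(l)$, and the procedures return exactly $\mathrm{Dir}_G(l)$ and $\mathrm{Fix}_G(l)$. By Lemma 1, they run identically for all $l\ge L$. We recover a bound like that of [8]:

$$\ell(s)<\infty\ \Longrightarrow\ \ell(s)\le L=n^2W+1.\tag{2}$$

## 4 The Shortest Window

We treat the exact problem in Sec. 4.1, its approximation in Sec. 4.2, and the size of strategies in Sec. 4.3.

### 4.1 Exact size

**Exact size: algorithm.** The vector $X_{l-1}$ can be computed while storing only $t$ and $X_t$, whose entries are at most $lW$. So the exact versions of $\mathsf{Direct}$ and $\mathsf{Fixed}$ run in polynomial space.

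**Exact size: lower bound.** A *punctual reachability game* consists of an unweighted game $H$, an initial state $v_0$, a target set, and a number $T\ge1$ in binary. Player $\mathcal P_1$ wins if the state reached after exactly $T$ moves is a target. Deciding the winner is PSPACE-complete [2, Theorem 1]. We may assume that every state has a successor.

We make the debt count down the moves, so that it vanishes at move $T$ only on a target. Let $\chi$ be the indicator function of the target set. The game $G(H,T)$ has the states of $H$, together with new states of $\mathcal P_2$: an initial state $\iota$, and a state $\langle e\rangle$ for each edge $e=(u,v)$ of $H$. Its edges are

$$\iota\xrightarrow{\ \chi(v_0)-2T-1\ }v_0,\qquad u\xrightarrow{\ 0\ }\langle e\rangle,\qquad\langle e\rangle\xrightarrow{\ 2+\chi(v)-\chi(u)\ }v,\qquad\langle e\rangle\xrightarrow{\ 2T+2\ }\iota .$$

Only the first edge is negative, and every cycle is positive.

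**Lemma 4.** *In $G(H,T)$, we have $\ell(\iota)=2T+1$ if $\mathcal P_1$ wins the punctual game, and $\ell(\iota)=2T+3$ otherwise.*

*Proof.* Only windows opened at $\iota$ matter, and a return to $\iota$ closes them. Suppose the play starts at $\iota$ and follows $v_0v_1\dots v_t$ in $H$ without returning. The sum after $2t+1$ steps, and also after $2t+2$ steps, is

$$2(t-T)-1+\chi(v_t).$$

This is negative for $t<T$ and positive for $t>T$. For $t=T$, it is non-negative exactly when $v_T$ is a target.

Thus size $2T+3$ always suffices. Size $2T+1$ suffices if $\mathcal P_1$ replays a winning punctual strategy after each visit to $\iota$. Conversely, $\mathcal P_2$ can always keep the window open for $2T$ steps, and for $2T+2$ steps if he wins the punctual game. He can then return to $\iota$ and do it again, which defeats both objectives. ∎

**Exact size: summary.**

**Theorem 1.** *In one-dimension games, deciding whether $\ell(s)\le l$, for $l$ in binary, is PSPACE-complete. Hardness holds for games with one negative edge and only positive cycles.*

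### 4.2 Approximate size

From now on, $0<\varepsilon\le1$ and $1/\varepsilon$ is an integer. By Lemma 3, we need a narrow plan with reach at least $X_T$ and length at most $(1+\varepsilon)T$, where $T$ may be exponential.

**Approximate size: algorithm.** The idea is to advance by $\delta$ steps at once, passing from $x$ to a solution $y$ of the implicit equation $y-x=\delta\,(F(y)-y)$. Informally, this replaces a duration $\delta$ by a random duration of mean $\delta$. Over many such steps, the total duration is sharply concentrated.

We need the equation only up to a factor $1+\gamma$. So we can restrict the rate $F(y)-y$ to a geometric scale, and this turns the equation into an energy game.

**Lemma 5.** *Let $\delta,Q$ and $1/\gamma$ be positive integers, and let $x\in\frac1Q\mathbb N^S$. With the oracle, in time polynomial in $1/\gamma$ and the binary size of the other data, one can compute $y\in\frac1Q\mathbb N^S$ such that $y\ge x$, $\max y\le\max x+\delta W$, and for every state $s$:*

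$$y(s)>x(s)\ \Longrightarrow\ F(y)(s)-y(s)\ \ge\ \frac{y(s)-x(s)}{\delta},\tag{3}$$

$$F(y)(s)-y(s)\ \le\ (1+\gamma)\,\frac{y(s)-x(s)}{\delta}+\frac1Q.\tag{4}$$

*Proof.* After multiplying $w$, $W$ and $x$ by $Q$, we may assume $Q=1$. Let $\lambda_0=0$ and $\lambda_{i+1}=\lfloor(1+\gamma)\lambda_i\rfloor+1$, and stop at the first $\lambda_r>\max x+\delta W$. Since $\lambda_i\ge(1+\gamma)^{i-1}$ for $i\ge1$, the number $r$ is polynomial. We compute an integer solution of

$$y(s)=\max\Big(x(s),\ \max_{1\le i\le r}\ \min\big(F(y)(s)-\lambda_i,\ x(s)+\delta\lambda_i\big)\Big).\tag{5}$$

Put $B=\max x+(\delta+1)\lambda_r$. Build an energy game with a sink $\bot$ that has a self-loop of weight $0$, and with the following states for each $s\in S$ and $1\le i\le r$:

- State $s$ belongs to $\mathcal P_1$. It has an edge of weight $x(s)-B$ to $\bot$, and an edge of weight $0$ to each $(s,i)$.
- State $(s,i)$ belongs to $\mathcal P_2$. It has an edge of weight $x(s)+\delta\lambda_i-B$ to $\bot$, and an edge of weight $-\lambda_i$ to $s^\circ$.
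- State $s^\circ$ belongs to the owner of $s$ in $G$. It has an edge of weight $w(s,s')$ to $s'$ for each $(s,s')\in E$.

All credits are finite, since $\mathcal P_1$ can force $\bot$ within three moves. Let $z=B-\mathrm{cr}$, and let $y$ be the restriction of $z$ to $S$. The credit equations give $z(\bot)=B$ and $z(s^\circ)=\min(B,F(y)(s))$. Since $x(s)+\delta\lambda_i\le B-\lambda_i$, they also give

$$z(s,i)=\min\big(F(y)(s)-\lambda_i,\ x(s)+\delta\lambda_i\big).$$

The equation at $s$ is then (5). In particular, $y\ge x$.

If $y(s)>x(s)$, some $i$ has $y(s)\le F(y)(s)-\lambda_i$ and $y(s)\le x(s)+\delta\lambda_i$. This proves (3). At a state maximizing $y$, we have $F(y)(s)-y(s)\le W$, so (3) gives $\max y\le\max x+\delta W$.

Finally, let $a=(y(s)-x(s))/\delta$, so that $0\le a<\lambda_r$. Choose $i$ with $\lambda_{i-1}\le a<\lambda_i$. Then $x(s)+\delta\lambda_i>y(s)$, so (5) forces $F(y)(s)-y(s)\le\lambda_i\le(1+\gamma)a+1$. This is (4). ∎

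We now fix the parameters. For $T\ge1$, let

$$\gamma=\varepsilon/11,\qquad\alpha=1+\gamma,\qquad C=2TW,\qquad b=\lceil\log_2 4C\rceil,\qquad M=b/\gamma^2 .$$

If $T\le M$, or $T=0$, we simply use the exact plan. So assume $T>M$, and let

$$\delta=\lfloor T/M\rfloor,\qquad m=\lceil(1+5\gamma)T/\delta\rceil,\qquad Q=4T .$$

Then $1\le\delta\le\gamma^2T$ and $\delta\ge T/(2M)$, and we have

$$b\le\gamma^2T/\delta,\qquad(1+5\gamma)T\le m\delta\le(1+6\gamma)T,\qquad m\le4M,\qquad Ce^{-b}\le\tfrac14.\tag{6}$$

Let $y^0=0$, and obtain $y^j$ from $y^{j-1}$ by Lemma 5 for $j=1,\dots,m$. We have $0\le y^j\le m\delta W\le C$.

The next lemma uses (4) to show that these $m$ long steps achieve what $T$ ordinary steps do.

**Lemma 6.** $X_T\le y^m+\frac12$.

*Proof.* Let $\theta=\alpha/\delta$ and $\beta=1/(1-\theta\gamma)$. Note that $\theta\gamma\le\alpha\gamma<1$, so $\beta>1$. For $0\le t\le T$ and $0\le j\le m$, put

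$$e(t,j)=\max_s\big(X_t(s)-y^j(s)\big),\qquad h(t,j)=C\beta^t\alpha^{-j}+t/Q .$$

We show $e\le h$ by induction on $t+j$. The boundary cases hold because $e(0,j)\le0$ and $e(t,0)\le tW\le C$.

Let $t,j\ge1$. We may assume $e(t,j)>0$. Let $s$ attain it. Then $X_t(s)>0$, so

$$X_t(s)=F(X_{t-1})(s)\le F(y^j)(s)+e(t-1,j).$$

Moreover, $y^j(s)-y^{j-1}(s)\le e(t,j-1)-e(t,j)$. Substituting both inequalities into (4) gives

$$(1+\theta)\,e(t,j)\ \le\ e(t-1,j)+\theta\,e(t,j-1)+1/Q .$$

The function $h$ satisfies this with equality, because $1/\beta+\theta\alpha=1+\theta$. This completes the induction.

Now $\ln\alpha\ge\gamma/\alpha$ and $\ln\beta\le\frac{\theta\gamma}{1-\theta\gamma}\le\frac{\gamma\alpha}{\delta(1-\gamma\alpha)}$. By (6),

$$m\ln\alpha-T\ln\beta\ \ge\ \frac{\gamma T}{\delta}\Big(\frac{1+5\gamma}{\alpha}-\frac{\alpha}{1-\gamma\alpha}\Big)\ \ge\ \frac{\gamma^2T}{\delta}\ \ge\ b.$$

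Here we used that, for $\gamma\le1/11$, the two fractions in parentheses are at least $1+3.5\gamma$ and at most $1+2.5\gamma$, respectively. Hence $h(T,m)\le Ce^{-b}+T/Q\le\frac12$. ∎

It remains to turn the vectors $y^j$ into a plan. Each $y^j$ defines a memoryless strategy $\sigma_j$, which at $s\in S_1$ takes an edge attaining $F(y^j)(s)$. We charge a penalty for using $\sigma_j$, which grows with $j$ and shrinks with the time that is left. Each state then picks its own best index, so different states may switch at different times.

Let $\kappa=1-1/\alpha$ and $\rho=1+\kappa$. Define $g(i\delta)=C\rho^{-i}$ for $i\in\mathbb N$, and interpolate linearly between these points. The function $g$ is positive and decreasing. For an integer $t$ with $i\delta<t\le(i+1)\delta$,

$$g(t-1)-g(t)=\kappa\,g((i+1)\delta)/\delta\ \le\ \kappa\,g(t)/\delta.\tag{7}$$

For $0\le t\le T':=\lfloor(1+\varepsilon)T\rfloor$, define

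$$u_t(s)=\max_{0\le j\le m}\big(y^j(s)-\alpha^jg(t)\big).$$

Let $j(t,s)$ be the least index attaining the maximum, and let $\mu(t,s)=\sigma_{j(t,s)}(s)$.

**Lemma 7.** *This is a plan of length $T'$, with width at most $m+1$ and reach at least $X_T$.*

*Proof.* *It is a plan.* The vectors $u_t$ increase with $t$, and $u_0\le0$ because $y^j\le C=g(0)$. Suppose that $t\ge1$ and $u_t(s)>0$, and let $j=j(t,s)$. Then $j\ge1$, since $y^0=0$. Comparing the indices $j$ and $j-1$ gives

$$y^j(s)-y^{j-1}(s)\ \ge\ \kappa\,\alpha^jg(t)\ >\ 0 .$$

By (3) and (7),

$$F(y^j)(s)\ \ge\ y^j(s)+\alpha^j\big(g(t-1)-g(t)\big).$$

Let $s'=\sigma_j(s)$ if $s\in S_1$, and let $s'$ be any successor if $s\in S_2$. Then

$$w(s,s')+u_{t-1}(s')\ \ge\ w(s,s')+y^j(s')-\alpha^jg(t-1)\ \ge\ F(y^j)(s)-\alpha^jg(t-1)\ \ge\ u_t(s).$$

This is (1).

*Width.* If $j'<j=j(t,s)$, then $y^j(s)-y^{j'}(s)>(\alpha^j-\alpha^{j'})g(t)$. This inequality persists as $t$ grows, because $g$ decreases. So $j(t,s)$ is non-decreasing in $t$, and $\mu(\cdot,s)$ changes at most $m$ times.

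*Reach.* Let $i=\lfloor T'/\delta\rfloor$. Then $i\delta\ge(1+11\gamma)T-1-\delta\ge(1+11\gamma-2\gamma^2)T$. Also, $\ln\rho\ge\kappa/(1+\kappa)=\gamma/(1+2\gamma)$ and $\ln\alpha\le\gamma$. By (6),

$$i\ln\rho-m\ln\alpha\ \ge\ \frac{\gamma T}{\delta}\Big(\frac{1+11\gamma-2\gamma^2}{1+2\gamma}-(1+6\gamma)\Big)\ \ge\ \frac{\gamma^2T}{\delta}\ \ge\ b,$$

where the middle inequality is equivalent to $\gamma\le1/8$. Hence $\alpha^mg(T')\le Ce^{-b}\le\frac14$. With Lemma 6,

$$u_{T'}\ \ge\ y^m-\tfrac14\ \ge\ X_T-\tfrac34 .$$

Since $X_T$ is an integer vector, $\lceil u_{T'}\rceil\ge X_T$. ∎

The last rounding is the reason that no payoff is lost. We can now treat the window objectives.

**Lemma 8.** *Let $l$ be given in binary, and let $l'=\lfloor(1+\varepsilon)l\rfloor$. For either objective, one can compute with the oracle, in time polynomial in the size of $G$, $\log l$ and $1/\varepsilon$:*

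- *a set $Z(l)$ that contains every state winning with size $l$;*
- *an interval strategy of width $O(\varepsilon^{-2}\log 2lW)$ that wins with size $l'$ from every state of $Z(l)$.*

*Proof.* Apply Lemma 3 with the plans above, for $T=l-1$. Their length is at most $l'-1$, and their width is at most $4M+1$.

Only the running time remains. Exact plans are used only when $T\le M$, and are then computed directly. Otherwise we make $m\le4M$ calls to Lemma 5, and we never list the vectors $u_t$. The exponents of $\alpha$ and $\rho$ are at most $4M+1$. So $u_t(s)$ and $j(t,s)$ can be evaluated exactly, in polynomial time, for any $t$ in binary. This gives the reach, and binary search on $t$ gives the rank of any pair $(s,d)$. The index used at $(s,d)$ is non-decreasing in $d$, so binary search on $d$ finds the endpoints of all intervals. ∎

**Approximate size: lower bound.** The oracle cannot be avoided. This follows by adding a slow escape to the reduction that [8] gives for the bounded window problem.

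**Lemma 9.** *Given $K\ge1$ in binary, computing a number in $[\ell(s),K\ell(s)]$ is at least as hard as the mean-payoff threshold problem, even under the promise that $\ell(s)$ is finite.*

*Proof.* Take a mean-payoff game with initial state $s_0$, and replace $w$ by $(n+1)w+1$. By memoryless determinacy [12], the value at $s_0$ becomes positive if $\mathcal P_1$ was winning, and negative otherwise.

In the first case, some memoryless strategy makes all reachable cycles positive. All sufficiently long segments are then non-negative, so $\ell(s_0)\le L$ by (2), with $L$ computed for the new weights. In the second case $\ell(s_0)=\infty$, because a play satisfying a fixed window objective has non-negative mean-payoff.

Let $D=KL$. Add states $\iota\in S_1$ and $f\in S_2$, with edges

$$\iota\xrightarrow{\,0\,}s_0,\qquad\iota\xrightarrow{\,-D\,}f,\qquad f\xrightarrow{\,1\,}f,\qquad f\xrightarrow{\,D\,}\iota.$$

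In the first case, $\ell(\iota)\le L$. In the second, $\mathcal P_1$ must always move to $f$, so $\ell(\iota)=D+1$. An approximation is therefore at most $KL$ exactly in the first case. ∎

**Approximate size: summary.**

**Theorem 2.** *Given a one-dimension game $G$, a state $s$ and $\varepsilon$, an algorithm with a mean-payoff oracle runs in time polynomial in the size of $G$ and $1/\varepsilon$, and does one of the following:*

- *it correctly reports that $\ell(s)=\infty$; or*
- *it returns an integer $\hat l$ with $\ell(s)\le\hat l\le(1+\varepsilon)\ell(s)$, and an interval strategy of width $O(\varepsilon^{-2}\log 2nW)$ that wins from $s$ with size $\hat l$.*

*For each fixed $\varepsilon$, computing such an $\hat l$ is polynomial-time Turing equivalent to solving mean-payoff games.*

*Proof.* If $s\notin Z(L)$, then $\ell(s)=\infty$ by (2). Otherwise, bisection finds $l\le L$ such that $s\in Z(l)$, and either $l=1$ or $s\notin Z(l-1)$. This does not require $Z$ to be monotone. We then have $l\le\ell(s)$. Return $\hat l=\lfloor(1+\varepsilon)l\rfloor$ and the strategy of Lemma 8. The converse reduction is Lemma 9. ∎

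The dependence on $1/\varepsilon$ cannot be made polylogarithmic unless PSPACE = NP, because $\varepsilon=1/(2T+2)$ separates the two cases of Lemma 4.

One may instead fix the deadline and optimize the threshold. For either objective, let $\mathrm{val}_l(s)$ be the largest threshold that $\mathcal P_1$ can guarantee from $s$ with size $l$.

**Corollary 1.** *With $l'$ and the running time as in Lemma 8, one can compute a rational $v$ with $\mathrm{val}_l(s)\le v\le\mathrm{val}_{l'}(s)$.*

*Proof.* The objective of size $l$ does not change when the threshold is rounded up to a fraction with denominator at most $l$. So both values are fractions in $[-W,W]$ with denominator at most $l'$. Bisection on the threshold, using Lemma 8, finds $v_1\le\mathrm{val}_{l'}(s)$ and $v_2>\mathrm{val}_l(s)$ with $0<v_2-v_1<1/l'^2$.

Using continued fractions, compute the least $v\ge v_1$ with denominator at most $l'$. Then $v\le\mathrm{val}_{l'}(s)$. Also $\mathrm{val}_l(s)\le v$, since $[v_1,v_2)$ contains at most one such fraction. ∎

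### 4.3 On the size of strategies

Theorem 2 relaxes the deadline and uses a counter. We show that both are needed to obtain a small strategy.

**Lemma 10.** *For every $T\ge4$, there is an 11-state game with $W=2T+2$ and $\ell(\iota)=2T+1$ in which every interval strategy winning with size $2T+1$ has width at least $T-3$.*

*Proof.* Let $H$ have an initial state $p$ of $\mathcal P_2$ with edges to $p$ and $q$, a state $q$ of $\mathcal P_1$ with edges to $r_0$ and $r_1$, and a cycle $r_0\leftrightarrow r_1$. All states except $r_0$ are targets. If $q$ is reached after $t<T$ moves, then $\mathcal P_1$ wins the punctual game exactly by choosing $r_1$ when $T-t$ is odd and $r_0$ when it is even. So $\ell(\iota)=2T+1$ in $G(H,T)$, by Lemma 4.

Fix an interval strategy winning with this size. Its counter is zero at every visit to $\iota$. For $2\le t<T$, let $\pi_t$ be the path from $\iota$ that reaches $q$ after $t$ moves of $H$. The strategy must choose correctly after $\pi_t$, since otherwise $\mathcal P_2$ could repeat that round forever. At the end of $\pi_t$ the counter is $2(T-t)$, unless there was a reset, in which case it is $0$.

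The paths $\pi_2$ and $\pi_3$ need different choices, so they cannot both contain a reset. If $\pi_t$ contains none, then neither does $\pi_{t+1}$: it visits the same states, and the largest counter value at each is no larger. Hence the labels at $q$ alternate on the $T-3$ values $2(T-t)$ with $3\le t<T$. ∎

A *Moore machine* has finitely many memory states. It updates its memory deterministically on reading each game state, and chooses moves from the memory and the current state.

**Lemma 11.** *For all integers $K,T\ge1$, there is a 4-state game with weights $O(KT)$ and $\ell(\iota)\le2T+2$ in which no Moore machine with fewer than $T$ states wins with size $K\ell(\iota)$.*

*Proof.* Let $D=K(T+1)$. State $v$ belongs to $\mathcal P_1$, and $\iota,p,z$ belong to $\mathcal P_2$. The edges are

$$\iota\xrightarrow{-D-T}v,\quad v\xrightarrow{\,1\,}p,\quad p\xrightarrow{\,0\,}v,\quad v\xrightarrow{\,D\,}z,\quad z\xrightarrow{\,0\,}z,\quad p\xrightarrow{D+T}\iota,\quad z\xrightarrow{D+T}\iota .$$

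Moving to $p$ while the debt exceeds $D$, and to $z$ otherwise, closes every window within $2T+2$ steps.

Consider a machine with fewer than $T$ states. After a visit to $\iota$, let $\mathcal P_2$ always go from $p$ back to $v$. If the machine chooses $p$ at the first $T$ visits to $v$, a memory state repeats, so it chooses $p$ forever. The window then needs $2(D+T)$ steps to close. Otherwise, the machine enters $z$ with positive debt, and $\mathcal P_2$ can wait there.

In both cases, $\mathcal P_2$ keeps the window open for $2D\ge K\ell(\iota)$ steps, returns to $\iota$, and repeats. ∎

The strategy described at the start of this proof is an interval strategy of width two. Combining Theorem 2 with Lemma 10, where $\varepsilon=1/(2T+2)$ allows no slack, and with Lemma 11, we obtain the following.

**Theorem 3.** *In one-dimension games with $\ell(s)<\infty$, interval strategies of width $O(\varepsilon^{-2}\log 2nW)$ win with size at most $(1+\varepsilon)\ell(s)$, and width $\Omega(1/\varepsilon)$ can be necessary. Winning with size $\ell(s)$ can require width exponential in the encoding of the game. For every fixed ratio $K$, winning with size $K\ell(s)$ can require Moore machines with exponentially many states.*

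## 5 Discussion

**Conclusion.** In one dimension, the fixed window problem is in P for short windows and in NP ∩ coNP for very long ones [8]. In between, it is PSPACE-complete. This hardness depends on the exact deadline. With a relative slack of $\varepsilon$, the problem becomes equivalent to mean-payoff games and has strategies of polynomial size.

The approximation does not extend to two dimensions at this cost. In the games that [8] builds from countdown games, $\mathcal P_2$ wins for every window size whenever he wins the countdown game. So approximation within any factor is EXPTIME-hard there.

**Future work.** We leave open whether the width needed for ratio $1+\varepsilon$ grows like $1/\varepsilon$ or like $1/\varepsilon^2$, up to logarithmic factors. Also, the estimates in Lemmas 6 and 7 rely mainly on $F$ being monotone and commuting with constants. This suggests studying the same relaxation for the finite-horizon MDPs of [3], where the final rounding to integers is not available.
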